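\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\info}{\mathcal{I}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\bbeta}{\bar\beta}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\regret}{\mathfrak{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Random Thinning and the Generalization of \\
  Online Algorithms under Strong Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a strongly mixing ($\alpha$-mixing) sequence becomes nearly
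independent when it is subsampled at \emph{random} times. Suppose the mixing
coefficients decay at some algebraic rate, one observation has entropy at most
$H\ge1$, and each observation is kept with probability $1/\tau$. Then the kept
observations agree with an i.i.d.\ sequence except on an expected fraction
$O(H/\log^2\tau)$. For $d$-bit observations a mean spacing of $2^{O(\sqrt d)}$
therefore suffices, whereas regular subsampling needs spacing $2^{\Omega(d)}$.
It follows that every low-regret online algorithm generalizes when run on the
thinned data, with no condition on its stability or its hypothesis class. A
version in total variation transfers any statistical procedure from i.i.d.\ to
strongly mixing data. We also prove a matching lower bound for stationary
processes and arbitrary estimators: with $n$ samples, the worst-case cost of
strong mixing in excess risk is of order $\min\{1,H/\log^2 n\}$.
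\end{abstract}

\section{Introduction}

A regret bound holds for every sequence of examples. To turn it into a bound on
risk, one needs the next example to look like a fresh draw from the population,
given what the algorithm has seen. Cesa-Bianchi et al.~\cite{CCG} made this
conversion for independent data, and Agarwal and Duchi~\cite{AD} extended it to
stable algorithms and $\beta$- or $\phi$-mixing data. The latter authors asked
whether online algorithms can generalize under Rosenblatt's strong mixing
condition~\cite{Rosenblatt}, the weakest of the classical mixing conditions.

The difficulty lies in an order of quantifiers. Under $\beta$-mixing, a distant
observation passes every test chosen \emph{after} seeing the past. It can then
be replaced by an independent copy~\cite{Berbee}, which makes the theory for
independent data available~\cite{Yu}. Strong mixing controls only tests fixed
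in advance. Bradley~\cite{Bradley83} showed that a variable with $N$ values can
still be replaced by an independent copy, with error probability
$\sqrt{8N}\,\alpha$. For $d$-bit observations and $\alpha(k)=k^{-\theta}$, this
requires a spacing of about $2^{d/(2\theta)}$, a power of the size of the
sample space. In infinite dimensions, approximation by independent variables
can fail altogether~\cite{Dehling}.

The literature reflects this divide. Later analyses of online and stochastic
gradient methods continue to assume control of conditional laws or conditional
expected losses given the past~\cite{DAJJ,DL,ACN}. Results under strong mixing
instead use the structure of the learning problem, such as the Hilbert geometry
of kernel methods~\cite{SHS}, or covering and bracketing numbers of the
hypothesis class~\cite{MM,SC,SS,LT}. To our knowledge, Bradley's coupling has
remained the best reduction to independent data that applies to arbitrary
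procedures.

In this paper we show that the exponential spacing is a consequence of sampling
at regular times. We keep each observation independently with probability
$1/\tau$ and prove that the law of an observation, given the kept past, is on
average within
\[
  (2+o(1))\,\frac{\max\{\info,1\}}{\theta\log^2\tau}
\]
of its marginal law in total variation. Here $\info$ is the mutual information
between an observation and its past, averaged over time. It is at most the
entropy of one observation and can be finite for continuous data. The quantity
we bound is an averaged form of Agarwal and Duchi's weak $\beta$-mixing
coefficient, so every low-regret algorithm generalizes on the thinned sequence.
Our general bound applies to arbitrarily slow mixing rates. For $d$-bit
observations we further show that $2^{O(\sqrt{d\log d})}$ algebraically mixing
samples yield any polynomial number of samples that are jointly close to i.i.d.\
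in total variation.

The dependence on entropy cannot be improved by any method. We construct a
stationary sequence of uniform nonzero vectors in $\F_2^d$, mixing at any
prescribed algebraic rate, that stays in a proper subspace for
$2^{\Omega(\sqrt d)}$ steps. It gives a convex problem with small regret on
which every estimator has excess risk of order $\min\{1,H/\log^2n\}$, where $H$
bounds the entropy of an example. Thus, under algebraic mixing, the question of
Agarwal and Duchi has a positive answer uniformly over problems precisely when
$H=o(\log^2 n)$.

Our upper bounds compare prediction forward and backward in time. They use a
covariance inequality of Dehling and Philipp~\cite{DP}, the area theorem of
coding theory~\cite{AKB}, and a chain rule argument of the kind used in the
pinning lemma~\cite{Montanari}. The lower bound uses a random walk on flags of
subspaces (see~\cite{DR} for related walks). We analyze it through angles
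between local projections, an idea of Garland~\cite{Garland} and Dymara and
Januszkiewicz~\cite{DJ}, and a contraction argument in the style of Dobrushin.

\section{Setup, Assumptions, and Notation}

The observations $x_1,\dots,x_n$ take values in a standard Borel space
$\mathcal X$, and each has law $\Pi$. We do not assume stationarity. For
$U\subset[n]$ we write $x_U=(x_t)_{t\in U}$ and denote its law by $P_U$.
Logarithms are natural, $\log_+=\max\{\log,0\}$, $I(\cdot\,;\cdot)$ is mutual
information, and $\dtv(P,Q)=\sup_A|P(A)-Q(A)|$. For $\sigma$-fields
$\mathcal A$ and $\mathcal B$, set
\[
 \alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}
 |\P(A\cap B)-\P(A)\P(B)|.
\]

\begin{assumption}[Strong mixing]\label{as:mix}
There is a non-increasing function $\alpha:[1,\infty)\to(0,\infty)$ such that
$\alpha(\sigma(x_s:s\le t),\sigma(x_s:s\ge t+g))\le\alpha(g)$ for all $t$ and
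all $g\ge1$.
\end{assumption}
\noindent
The mixing is \emph{algebraic} if $\alpha(g)=\alpha_0g^{-\theta}$ for some
$\alpha_0,\theta>0$.

\begin{assumption}[Finite information]\label{as:info}
The quantity $\info=\frac1n\sum_{t=1}^nI(x_t;x_1,\dots,x_{t-1})
=\frac1n D_{\rm KL}(P_{[n]}\|\Pi^n)$ is finite.
\end{assumption}
\noindent
For discrete data, $\info$ is at most the Shannon entropy $H(\Pi)$. In general,
$\info\le\log C$ whenever the conditional laws given the past have densities at
most $C$ with respect to $\Pi$. Both assumptions are invariant under time
reversal, and both are in force throughout Sections~\ref{sec:main}
and~\ref{sec:tv}.

A \emph{$p$-random set} $S\subset[n]$ contains each index with probability $p$,
independently of the other indices and of the data. We write
$S_t^-=S\cap[1,t)$ and $S_t^+=S\cap(t,n]$. Conditional laws and information
quantities involving random sets are always computed with the sets held fixed,
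and an outer expectation averages over the sets as well.

\begin{definition}[Thinned mixing coefficient]
For $\tau\ge1$ and a $(1/\tau)$-random set $S$, let
\[
 \bbeta(\tau)=\frac1n\sum_{t=1}^n
 \E\,\dtv\big(\P(x_t\in\cdot\mid x_{S_t^-}),\,\Pi\big).
\]
We write $m=n/\tau$ for the expected size of $S$.
\end{definition}

For the learning problem we need only bounded convex losses.

\begin{assumption}[Losses]\label{as:loss}
The loss $F(w;x)\in[0,1]$ is measurable, and convex in $w$ over a convex set
$\mathcal W$.
\end{assumption}
\noindent
The risk is $f(w)=\int F(w;x)\,d\Pi(x)$. We feed an online algorithm only the
observations indexed by $S$. Let $w(t)$ be the hypothesis it holds just before
time $t$, and let $\regret$ bound its regret, so that
\begin{equation}\label{eq:regret}
 \sum_{t\in S}\big[F(w(t);x_t)-F(w^*;x_t)\big]\le\regret
 \qquad\text{for all }w^*\in\mathcal W .
\end{equation}
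The output is $\widehat w_n=\frac1n\sum_{t=1}^nw(t)$.

\section{Generalization bounds for data of bounded information}
\label{sec:main}

The main results of this section are Theorem~\ref{thm:thin}, which bounds
$\bbeta(\tau)$, and Theorem~\ref{thm:otb}, which converts regret into risk.
An example then shows that the sampling times must be random.

The argument has two steps. Suppose a sparse sample of the past predicts $x_t$
slightly better than $\Pi$ does. A somewhat denser sample of the future already
contains nearly all of that information. Strong mixing, however, makes the
predictions from the two sides nearly uncorrelated as elements of $L^2(\Pi)$.
These facts are compatible only if the prediction from the future has a very
large density (Proposition~\ref{prop:reverse}). In that case the two sides
concentrate on nearly disjoint sets that both contain $x_t$, so combining them
gains about $\log(1/\alpha)$ nats. By the area theorem, this gain is the rate at
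which one-sided information grows with the logarithm of the sampling rate
(Proposition~\ref{prop:area}). The total growth is at most $\info$.

Strong mixing enters only through the following inequality.

\begin{lemma}[Dehling and Philipp~\cite{DP}]\label{lem:cov}
Let $\xi$ and $\zeta$ be random elements of a separable real Hilbert space,
measurable with respect to $\mathcal A$ and $\mathcal B$ respectively, with
$\|\xi\|\le C_1$ and $\|\zeta\|\le C_2$ almost surely. Then
\[
 |\E\ip{\xi}{\zeta}-\ip{\E\xi}{\E\zeta}|\le10\,C_1C_2\,
 \alpha(\mathcal A,\mathcal B).
\]
\end{lemma}
\noindent
This is also a consequence of Grothendieck's inequality, since for finite
partitions the matrix $\P(A_i\cap B_j)-\P(A_i)\P(B_j)$ has
$\ell_\infty\to\ell_1$ norm at most $4\alpha(\mathcal A,\mathcal B)$.

Next we record the area theorem in the form we need. Let
$\TC(U)=D_{\rm KL}(P_U\|\Pi^U)$, which is at most $n\info$. For a $p$-random
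set $S$, define the one-sided and two-sided informations
\[
 J(p)=\frac1n\sum_t\E\,I(x_t;x_{S_t^-}),\qquad
 h(p)=\frac1n\sum_t\E\,I(x_t;x_{S\setminus\{t\}}).
\]
Both are polynomials in $p$, nonnegative and non-decreasing on $[0,1]$, and
$J(1)=\info$.

\begin{lemma}\label{lem:area}
For $0<p\le1$ and a $p$-random set $S$,
\[
 J(p)=\frac1n\sum_t\E\,I(x_t;x_{S_t^+})\qquad\text{and}\qquad
 pJ(p)=\frac1n\E\,\TC(S)=\int_0^ph(s)\,ds .
\]
In particular $pJ'(p)=h(p)-J(p)$ and $h(1/2)\le2\info$.
\end{lemma}
\begin{proof}
For $t\notin U$ we have $\TC(U\cup\{t\})-\TC(U)=I(x_t;x_U)$. Adding the
elements of $S$ in increasing or in decreasing order gives
\[
 \TC(S)=\sum_{t\in S}I(x_t;x_{S_t^-})=\sum_{t\in S}I(x_t;x_{S_t^+}).
\]
The event $t\in S$ is independent of $S_t^\pm$, so taking expectations proves
the first two equalities. The derivative of $\E\,\TC(S)$ in $p$ is
$\sum_t\E[\TC(S\cup\{t\})-\TC(S\setminus\{t\})]=nh(p)$, which proves the third.
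Finally, $\info=\int_0^1h\ge h(1/2)/2$.
\end{proof}

For $t\notin U$ the information $I(x_t;x_U)$ is finite, so the conditional law
of $x_t$ given $x_U$ has a jointly measurable density $r_{t,U}$ with respect to
$\Pi$. This random function integrates to $1$, and $\E\,r_{t,U}(x)=1$ for
$\Pi$-almost every $x$. For $L\ge1$ and a $p$-random set $S$, put
\[
 \Delta^\pm_L(p)=\frac1n\sum_t\E\int(r_{t,S_t^\pm}-L)_+\,d\Pi .
\]
Then $\bbeta(\tau)=\Delta_1^-(1/\tau)$. By Jensen's inequality,
$\Delta_L^\pm(p)$ is non-decreasing in $p$. The next proposition raises the
level $L$, at the cost of reversing time and sampling more densely.

\begin{proposition}\label{prop:reverse}
Let $p,q>0$ with $p+q\le1/2$, and let $L,M,g\ge1$. Then
\[
 \Delta^-_L(p)\le\Delta^+_{LM}(q)+\sqrt{p\info/q}+pg+10\sqrt M\,\alpha(g).
\]
The same inequality holds with the signs exchanged.
\end{proposition}
\begin{proof}
Independently assign each index to $Z$ with probability $p$, to $S$ with
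probability $q$, and otherwise to neither. By the chain rule,
\[
 \sum_{t\in S}I(x_t;x_{Z_t^-}\mid x_{S_t^+})
 \le\sum_{t\in S}I(x_t;x_Z\mid x_{S_t^+})
 =I(x_S;x_Z)\le\TC(S\cup Z)-\TC(S).
\]
By Lemma~\ref{lem:area}, the right side has expectation
$n\int_q^{p+q}h\le2np\info$. The assignment of $t$ is independent of
$(Z_t^-,S_t^+)$, so
\begin{equation}\label{eq:pin}
 \frac1n\sum_t\E\,I(x_t;x_{Z_t^-}\mid x_{S_t^+})\le\frac{2p\info}{q}.
\end{equation}

Now fix $t$, $Z$ and $S$. Let $a$, $b$ and $c$ be the densities of $x_t$ given
$x_{Z_t^-}$, given $x_{S_t^+}$, and given both. Set
$\eta=\frac12\E\int|c-b|\,d\Pi$ and $\chi=\ind\{a>L\}$. The function $\chi$ is
determined by $x_{Z_t^-}$, so
\begin{align*}
 \E\int\chi a\,d\Pi=\E\chi(x_t)=\E\int\chi c\,d\Pi
 &\le\eta+\E\int\chi b\,d\Pi\\
 &\le\eta+\E\int(b-LM)_+\,d\Pi+\E\int\chi\min\{b,LM\}\,d\Pi .
\end{align*}
In $L^2(\Pi)$ we have $\|\chi\|^2\le1/L$ and $\|\min\{b,LM\}\|^2\le LM$.
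Suppose $Z$ does not meet the interval $(t-g,t)$. Then Lemma~\ref{lem:cov} and
$\E b=1$ bound the last term by $\E\int\chi\,d\Pi+10\sqrt M\alpha(g)$. Since
$\chi\cdot(a-1)\ge(a-L)_+$, we obtain
\[
 \E\int(a-L)_+\,d\Pi\le\E\int(b-LM)_+\,d\Pi+\eta+10\sqrt M\,\alpha(g).
\]
The set $Z$ meets $(t-g,t)$ with probability at most $pg$, and in that case we
bound the left side by $1$. By Pinsker's inequality, Jensen's inequality
and~\eqref{eq:pin}, the average of $\eta$ over $t$, $Z$ and $S$ is at most
$\sqrt{p\info/q}$. This proves the first claim, and time reversal gives the
second.
\end{proof}

Large densities in turn force the information to grow.

\begin{proposition}\label{prop:area}
For $0<p<1$, $L,g\ge1$ and $M\ge e$,
\[
 pJ'(p)\ge\log\frac Me\cdot
 \Big[\Delta_L^+(p)-pg-M\big(10\,\alpha(g)+L^{-1/2}\big)\Big].
\]
\end{proposition}
\begin{proof}
Fix $t$ and $S$. Let $a$, $b$ and $c$ be the densities of $x_t$ given
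$x_{S_t^-}$, given $x_{S_t^+}$, and given both. Define
\[
 R=\frac{\sqrt{a(x_t)\,b(x_t)}}{c(x_t)},
\]
which is almost surely positive and finite. Then
\[
 \E[-\log R]=I(x_t;x_{S\setminus\{t\}})-\tfrac12I(x_t;x_{S_t^-})
 -\tfrac12I(x_t;x_{S_t^+}),
\]
and by Lemma~\ref{lem:area} the average of this over $t$ and a $p$-random $S$
is $pJ'(p)$. We also have $\E R\le\E\int\sqrt{ab}\,d\Pi\le1$. As
$R-1-\log R\ge0$, it follows that
\begin{equation}\label{eq:logR}
 \E[-\log R]\ge\E[R-1-\log R]\ge\log\frac Me\cdot\P(R<1/M).
\end{equation}

Suppose $S$ does not meet $(t-g,t)$. The functions $\sqrt a$ and
$\sqrt b\,\ind\{b>L\}$ have norm at most $1$ in $L^2(\Pi)$. Their expectations
are pointwise at most $1$ and $L^{-1/2}$, the latter because
$\sqrt b\,\ind\{b>L\}\le b/\sqrt L$. Hence Lemma~\ref{lem:cov} gives
\begin{align*}
 \P\big(b(x_t)>L,\ R\ge1/M\big)
 &=\E\int c\,\ind\{b>L,\ c\le M\sqrt{ab}\}\,d\Pi\\
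 &\le M\,\E\ip{\sqrt a}{\sqrt b\,\ind\{b>L\}}
 \le M\big(10\,\alpha(g)+L^{-1/2}\big).
\end{align*}
Moreover $\P(b(x_t)>L)=\E\int b\,\ind\{b>L\}\,d\Pi\ge\E\int(b-L)_+\,d\Pi$, and
the last quantity is at most $1$. So for every $S$,
\[
 \P(R<1/M)\ge\E\int(b-L)_+\,d\Pi-\ind\{S\text{ meets }(t-g,t)\}
 -M\big(10\,\alpha(g)+L^{-1/2}\big).
\]
Substitute this in~\eqref{eq:logR} and average over $t$ and $S$.
\end{proof}

We can now prove the main result. For $\delta\in(0,1)$ define
\[
 \Lambda_\delta(s)=\int_1^{\max\{s,1\}}
 \log_+\frac{\delta^2}{e\,\alpha(g)}\,\frac{dg}{g}.
\]

\begin{theorem}\label{thm:thin}
Under Assumptions~\ref{as:mix} and~\ref{as:info}, for all $\tau\ge1$ and
$\delta\in(0,1)$ for which the denominator is positive,
\[
 \bbeta(\tau)\le15\,\delta+
 \frac{\info}{\Lambda_\delta\big(\delta^3\tau/(\info+1)\big)} .
\]
\end{theorem}
\begin{proof}
We may assume $\bbeta(\tau)>15\delta$, so that $\delta<1/15$. Put
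\[
 p=\frac1\tau,\qquad q=\frac{p(\info+1)}{\delta^2},\qquad
 g_0=\delta\tau,\qquad L=\frac{\delta^2}{\alpha(g_0)^2}.
\]
The denominator in the theorem is $\Lambda_\delta(\delta/q)$. Since it is
positive, $1<\delta/q\le g_0$ and $\alpha(g_0)<\delta^2$. Hence
$p+q\le2\delta\le1/2$ and $L\ge1$. Proposition~\ref{prop:reverse}, applied with
gap $g_0$ to pass from level $1$ to level $L$, gives
\[
 \Delta_L^+(q)\ge\bbeta(\tau)-12\delta .
\]
By monotonicity the same bound holds for $\Delta_L^+(s)$ whenever $s\ge q$.

For $s\in[q,\delta]$, let $g=\delta/s\in[1,g_0]$ and $M=\delta^2/\alpha(g)$.
Then
\[
 sg+M\big(10\alpha(g)+L^{-1/2}\big)
 =\delta+10\delta^2+\delta\,\frac{\alpha(g_0)}{\alpha(g)}\le3\delta .
\]
Using Proposition~\ref{prop:area} if $M\ge e$, and $J'\ge0$ otherwise, we find
\[
 sJ'(s)\ge\big(\bbeta(\tau)-15\delta\big)
 \log_+\frac{\delta^2}{e\,\alpha(\delta/s)} .
\]
Integration against $ds/s$ over $[q,\delta]$ yields
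$\info\ge J(\delta)-J(q)\ge(\bbeta(\tau)-15\delta)\Lambda_\delta(\delta/q)$.
\end{proof}

Two special cases display the resulting rates. Both are uniform in $n$ and in
the process.

\begin{corollary}\label{cor:rates}
\textup{(a)} Under algebraic mixing, as $\tau\to\infty$,
\[
 \bbeta(\tau)\le(2+o(1))\,\frac{\max\{\info,1\}}{\theta\log^2\tau},
\]
where the $o(1)$ term depends only on $\alpha_0$ and $\theta$.

\noindent\textup{(b)} If $\alpha(g)\to0$, however slowly, and
$\info\le C\log\tau$ for a fixed $C$, then $\bbeta(\tau)\to0$.
\end{corollary}
\begin{proof}
For (a) we may assume $\info\le\theta\log^2\tau$, since $\bbeta\le1$. With
$s_0=\max\{1,(e\alpha_0/\delta^2)^{1/\theta}\}$, we have
$\Lambda_\delta(s)\ge\frac\theta2\log_+^2(s/s_0)$. Taking
$\delta=(\log\tau)^{-3}$ makes the denominator in Theorem~\ref{thm:thin} at
least $(1-o(1))\frac\theta2\log^2\tau$. For (b), note that
$\Lambda_\delta(s)/\log s\to\infty$ for each fixed $\delta$. Thus
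$\limsup\bbeta(\tau)\le15\delta$ for every $\delta$.
\end{proof}

The coefficient $\bbeta$ has a direct interpretation as a coupling error.

\begin{lemma}\label{lem:couple}
Let $S$ be $(1/\tau)$-random. On an enlarged probability space there are
variables $(x_t')_{t\in S}$, i.i.d.\ with law $\Pi$ given $S$, such that
$\E\,|\{t\in S:x_t\ne x_t'\}|=m\bbeta(\tau)$.
\end{lemma}
\begin{proof}
Fix $S$. For each $t\in S$, construct $x_t'$ from $x_{S_t^-}$, $x_t$ and fresh
randomness so that, given $x_{S_t^-}$, the pair $(x_t,x_t')$ is a maximal
coupling of the conditional law of $x_t$ with $\Pi$. Then $x_t'$ is independent
of $x_{S_t^-}$ and the earlier randomness, which together determine the earlier
$x_s'$. Now sum the error probabilities and use that $t\in S$ is independent of
$S_t^-$.
\end{proof}

It also gives the online-to-batch conversion, by the argument
of~\cite{CCG,AD}.

\begin{theorem}\label{thm:otb}
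Under Assumptions~\ref{as:mix}, \ref{as:info} and~\ref{as:loss}, any online
algorithm run on a $(1/\tau)$-random subsample satisfies, for every
$w^*\in\mathcal W$,
\[
 \E f(\widehat w_n)-f(w^*)\le\frac{\E\regret}{m}+\bbeta(\tau).
\]
\end{theorem}
\begin{proof}
The event $t\in S$ is independent of $(w(t),x_t)$. Taking expectations
in~\eqref{eq:regret} therefore gives
$\frac1\tau\sum_{t=1}^n[\E F(w(t);x_t)-f(w^*)]\le\E\regret$. The hypothesis
$w(t)$ depends on the data only through $x_{S_t^-}$, and $F\in[0,1]$, so
\[
 \E f(w(t))\le\E F(w(t);x_t)
 +\E\,\dtv\big(\P(x_t\in\cdot\mid x_{S_t^-}),\Pi\big).
\]
Average over $t$ and use the convexity of $f$.
\end{proof}

\noindent
Without convexity, the same bound holds for $w(t)$ at a uniformly random time
$t$.

\begin{corollary}\label{cor:otb}
Assume algebraic mixing and $\info\le H$, where $H\ge1$. Suppose the algorithm
has regret at most $D\sqrt k$ after $k$ rounds, for every $k$. With
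$\tau=\sqrt n$ and $n\ge2$,
\[
 \E f(\widehat w_n)-f(w^*)\le\frac{D}{n^{1/4}}
 +C(\alpha_0,\theta)\,\frac{H}{\log^2n}.
\]
\end{corollary}

\noindent
This follows from Theorem~\ref{thm:otb}, Corollary~\ref{cor:rates} and
$\E\sqrt{|S|}\le\sqrt m$. The procedure needs no knowledge of $\alpha$ or $H$.
Alternatively, for a fixed accuracy and $d$-bit examples, we may take
$\tau=2^{O(\sqrt d)}$. This is then the whole factor by which strong mixing
increases the sample size of the online-to-batch conversion.

One might expect regular spacing to do at least as well, since it avoids short
gaps. It does not.

\begin{example}[Regular subsampling needs exponential spacing]
On $\F_2^d\setminus\{0\}$, consider the Markov chain that moves from $y$ to a
uniform nonzero vector orthogonal to $y$. Its symmetric adjacency matrix has
square $2^{d-2}\mathrm{Id}+(2^{d-2}-1)\ind\ind^\top$. Hence states $j$ steps
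apart have maximal correlation at most $\rho^j$, where $\rho=2^{1-d/2}$.
Interleave $\tau\ge2$ independent stationary copies of the chain. The maximal
correlation for a family of independent pairs is the largest of the individual
ones~\cite[Theorem~5.1]{Bradley05}, so the mixing coefficient at lag $g$ is at
most $\rho^{\lceil g/\tau\rceil}$. This is at most $g^{-\theta}$ as soon as
$\tau\le2^{(d-2)/(2\theta)}$. Yet the law of $x_{t+\tau}$ given $x_t$ is at
total variation distance at least $1/2$ from $\Pi$.
\end{example}

\section{Total variation bounds for finite sample spaces}\label{sec:tv}

Lemma~\ref{lem:couple} suffices for procedures that tolerate a small fraction
of altered samples. For an arbitrary procedure we need the entire subsample to
be close to i.i.d. We obtain this on a finite sample space by iterating
Proposition~\ref{prop:reverse}.

\begin{theorem}\label{thm:tv}
Assume algebraic mixing and $|\mathcal X|\le2^d$ for an integer $d\ge1$. Let
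$\epsilon\in(0,1)$, $m=n/\tau\ge1$ and $\ell=\log(13md/\epsilon)$. There is a
constant $C=C(\alpha_0,\theta)$ such that, if
\[
 \log\tau\ge C\big(\ell+\sqrt{d\ell}\,\big),
\]
then a $(1/\tau)$-random set $S$ satisfies $\E\,\dtv(P_S,\Pi^S)\le\epsilon$.
\end{theorem}

Before giving the proof, we state its consequence for general statistical
tasks, such as testing, estimation and classification.

\begin{corollary}\label{cor:blackbox}
Assume algebraic mixing and $|\mathcal X|\le2^d$. Suppose a procedure succeeds
with probability $1-\eta$ on $k=\mathrm{poly}(d)$ i.i.d.\ samples from $\Pi$,
and let $\epsilon=1/\mathrm{poly}(d)$. Then it succeeds with probability at
least $1-\eta-2\epsilon$ on a random subsample of $n=2^{O(\sqrt{d\log d})}$
mixing observations.
\end{corollary}
\begin{proof}
Take $m=2k+8\log(1/\epsilon)$ and run the procedure on the first $k$ kept
observations. By Chernoff's bound, $\P(|S|<k)\le e^{-m/8}\le\epsilon$. Now
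apply Theorem~\ref{thm:tv}.
\end{proof}

\noindent
Similarly, suppose $|\mathcal X|\le n^A$. Whatever the values of $A$ and
$\theta$, Theorem~\ref{thm:tv} provides $\gamma>0$ such that a random subsample
of expected size $n^\gamma$ is within $n^{-\gamma}$ of i.i.d.\ for large $n$.
Bradley's bound is vacuous once $|\mathcal X|$ exceeds a constant multiple of
$n^{2\theta}$.

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Set $\delta=e^{-\ell}$ and
\[
 T=\big\lceil\sqrt{d/\ell}\,\big\rceil\le d,\quad
 K=\frac d{\delta^2}\le\delta^{-3},\quad
 M=\Big(\frac{2^d}\delta\Big)^{1/T},\quad
 g=\max\Big\{1,\Big(\frac{\alpha_0\sqrt M}{\delta}\Big)^{1/\theta}\Big\}.
\]
For a suitable $C$,
\[
 \log\frac{K^Tg}{\delta}\le3T\ell+\ell+\frac1\theta
 \Big(\log_+\alpha_0+\ell+\frac{d+\ell}{2T}\Big)
 \le C\big(\ell+\sqrt{d\ell}\,\big)\le\log\tau .
\]
The rates $p_j=K^j/\tau$ thus satisfy $p_jg\le\delta$ for $0\le j\le T$. Apply
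Proposition~\ref{prop:reverse} for $j=0,\dots,T-1$, with rates $p_j,p_{j+1}$,
level $L=M^j$, and alternating signs. Since $\info\le d$, each application costs
at most $12\delta$. Therefore
\[
 \bbeta(\tau)\le12T\delta+\max_\pm\Delta^\pm_{M^T}(p_T).
\]
Any conditional density $r$ of $x_t$ satisfies $r(x)\le1/\Pi(x)$, so
\[
 \E\int(r-L)_+\,d\Pi\le\P(r(x_t)>L)\le\P(\Pi(x_t)<1/L)\le2^d/L .
\]
For $L=M^T$ this equals $\delta$. Hence $\bbeta(\tau)\le13d\delta=\epsilon/m$,
and Lemma~\ref{lem:couple} completes the proof.
\end{proof}

\section{Lower bounds for linear prediction}\label{sec:lower}

We now show that the term $H/\log^2n$ in Corollary~\ref{cor:otb} is necessary
for every estimator, including those that use all $n$ observations. The hard
problem is linear prediction over $\F_2$. We need a sequence that explores
$\F_2^d$ slowly, although no event determined by its future is appreciably
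correlated with its past.

Let $\Omega$ be the set of complete flags
\[
 \{0\}=V_0\subset V_1\subset\dots\subset V_d=\F_2^d,\qquad\dim V_k=k .
\]
To \emph{update level} $k\in\{1,\dots,d-1\}$ is to replace $V_k$ by a uniform
choice among the three $k$-dimensional subspaces between $V_{k-1}$ and
$V_{k+1}$. Updates preserve the uniform law on $\Omega$.

Fix a positive multiple $A$ of $64$. Starting from level $1$, divide the levels
into consecutive \emph{bands} $u=1,2,\dots$, where band $u$ has $Au$ levels and
the last band may be incomplete. Each level in band $u$ is updated at the rings
of its own Poisson clock, of rate $Au2^{-u}$. Run this Markov process in
stationarity for all real times, and for integer $t$ let $y_t$ be the nonzero
vector in $V_1$ at time $t$. The sequence $(y_t)$ is strictly stationary, and
each $y_t$ is uniform on $\F_2^d\setminus\{0\}$.

The upper levels of the flag move very slowly. However, they can affect the
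observations only through a succession of updates of the lower levels, and
during that delay they are themselves updated many times. The following
proposition, proved in Appendix~\ref{sec:proofs}, makes this precise.

\begin{proposition}\label{prop:flag}
For all $\alpha_0,\theta>0$ there is an $A$, independent of $d$, such that
$(y_t)$ satisfies Assumption~\ref{as:mix} with $\alpha(g)=\alpha_0g^{-\theta}$.
\end{proposition}

\begin{theorem}\label{thm:lower}
For all $\alpha_0,\theta>0$ there are constants $c_1,c_2>0$ for which the
following statements hold. Every process below is strictly stationary and
mixing at rate $\alpha_0g^{-\theta}$.

\smallskip\noindent
\textup{(a)} Let $d$ be sufficiently large and $n\le2^{c_1\sqrt d}$. For any
learner there is a $z\in\F_2^d$ such that, given
$(y_t,\ip z{y_t})_{t\le n}$, its classifier mispredicts $\ip zy$ at an
independent uniform $y\neq0$ with probability at least
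$\frac12-2^{-c_1\sqrt d}$.

\smallskip\noindent
\textup{(b)} Let $n$ be sufficiently large and $H\ge1$. There is a loss
satisfying Assumption~\ref{as:loss} that admits regret $O(\sqrt k\log n)$ after
$k$ rounds, and a family of processes with $H(\Pi)\le H$, such that every
estimator $\widehat w$ based on $n$ observations has
\[
 \E f(\widehat w)-\min_wf(w)\ge c_2\min\Big\{1,\frac{H}{\log^2n}\Big\}
\]
for some process in the family.
\end{theorem}
\begin{proof}
Take $A$ from Proposition~\ref{prop:flag} and $c_1=1/(3\sqrt A)$. Let $K$ be
the number of complete bands. For large $d$ we have $K\ge\sqrt{d/A}$ and
$AK\le2^{K/3}$. If $k$ is the first level of band $K$, then $V_k$ has
codimension at least $AK$. The clock of level $k$ rings during $[0,n]$ with
probability at most $nAK2^{-K}\le2^{-K/3}$. If it does not ring, then
$y_1,\dots,y_n$ all lie in the same subspace $V_k$. An independent uniform
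$y\ne0$ therefore lies outside their span with probability at least
$1-2\cdot2^{-c_1\sqrt d}$. For such a $y$ and uniform $z$, the label $\ip zy$
is a fair bit independent of the training labels. Averaging over $z$ proves
(a).

For (b), set $d=\lceil(\log_2n/c_1)^2\rceil$ and $\gamma=\min\{1,H/(4d)\}$.
Independently for each $t$, let $x_t=(y_t,\ip z{y_t})$ with probability
$\gamma$, and $x_t=(0,0)$ otherwise. Independent erasures do not increase the
mixing coefficients, and $H(\Pi)\le(1+\gamma d)\log2\le H$. Let $\mathcal W$ be
the probability simplex over $\F_2^d$, with the linear loss
\[
 F(w;(y,b))=\sum_{z'\in\F_2^d}w_{z'}\,\ind\{\ip{z'}y\ne b\}.
\]
Exponential weights has regret $O(\sqrt{kd})=O(\sqrt k\log n)$ for this
loss~\cite[Theorem~2.3]{CL}. The minimum risk is $0$, and $f(w)$ is $\gamma$
times the error of the randomized classifier $w$. A learner in (a) can simulate
the erasures, so $\E f(\widehat w)\ge\gamma/4$ for some $z$.
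\end{proof}

Part (b) matches Corollary~\ref{cor:otb} up to a factor depending only on
$\alpha_0$ and $\theta$. Part (a) concerns a problem that Gaussian elimination
solves from $2d$ independent examples. It follows that no method can turn
$2^{o(\sqrt d)}$ algebraically mixing observations into $2d$ nearly independent
ones. The exponent in Corollary~\ref{cor:blackbox} is thus optimal up to a
factor $O(\sqrt{\log d})$.

\section{Conclusions}

Random thinning reduces strongly mixing data to independent data without any
reference to the algorithm or the hypothesis class. The cost depends on the
information in one observation, compared with the integral of $\log(1/\alpha)$
over logarithmic time. For algebraic mixing we have determined the resulting
worst-case excess risk up to a constant factor.

Two questions remain. First, our bounds in total variation do not match: we do
not know whether $\mathrm{poly}(k)\,2^{O(\sqrt d)}$ observations always yield
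$k$ nearly independent ones. Second, our bounds are worst-case over problems,
and it would be useful to know which hypothesis classes on $\{0,1\}^d$ can be
learned from polynomially many algebraically mixing examples.

\appendix
\section{Technical Proofs}\label{sec:proofs}

We work in $L^2(\Omega)$ with the uniform measure. Let $\mathsf P_k$ be the
orthogonal projection that averages over an update of level $k$, and write
$\mathsf Q_k=\mathrm{Id}-\mathsf P_k$ and
$e_k(\varphi)=\|\mathsf Q_k\varphi\|$. Put $\kappa=\sqrt2/3$, so that
$2\kappa<1$.

\begin{lemma}\label{lem:local}
For every $\varphi$ and every level $j$, we have $e_j(\mathsf P_j\varphi)=0$
and
\[
 e_k(\mathsf P_j\varphi)\le
 \begin{cases}
  e_k(\varphi)+\kappa\,e_j(\varphi)&\text{if }|k-j|=1,\\
  e_k(\varphi)&\text{if }|k-j|\ge2.
 \end{cases}
\]
Moreover $\|\varphi-\E\varphi\|\le18\sum_ke_k(\varphi)$.
\end{lemma}
\begin{proof}
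The first claim is clear. Updates of non-adjacent levels commute, which settles
the case $|k-j|\ge2$.

Let $|k-j|=1$ and fix all the other subspaces. The pair formed by $V_j$ and
$V_k$ is then a uniform incident point--line pair in the Fano plane, and the
ranges of the two projections are the functions of the point and the functions
of the line. The incidence matrix $N$ satisfies
$NN^\top=2\,\mathrm{Id}+\ind\ind^\top$, so $N/3$ has singular values $1$ and
$\kappa$. By Jordan's decomposition of a pair of projections, $L^2(\Omega)$ is
the orthogonal sum of an invariant subspace on which $\mathsf P_j$ and
$\mathsf P_k$ commute, and of invariant planes on which they project onto lines
at angle $\arccos\kappa$. On each plane, $\mathsf Q_j$ and $\mathsf Q_k$
project onto the perpendicular lines, which meet at the same angle.

Accordingly, write $\mathsf Q_k\mathsf Q_j=\mathsf R+\mathsf E$, where
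$\mathsf R$ is the part on the commuting subspace and $\mathsf E$ is the part
on the planes. Then $\mathsf Q_k-\mathsf R$ is an orthogonal projection onto a
subspace of the range of $\mathsf Q_k$, while $\mathsf E=\mathsf E\mathsf Q_j$
and $\|\mathsf E\|\le\kappa$. The bound follows from
\[
 \mathsf Q_k\mathsf P_j\varphi
 =(\mathsf Q_k-\mathsf R)\varphi-\mathsf E\mathsf Q_j\varphi .
\]

For the last claim, apply $\mathsf P_1,\dots,\mathsf P_{d-1}$ cyclically and
indefinitely. Applying $\mathsf P_j$ moves the current function by $e_j$ and
reduces $\sum_ke_k$ by at least $(1-2\kappa)e_j$. The total distance moved is
thus at most $\sum_ke_k(\varphi)/(1-2\kappa)\le18\sum_ke_k(\varphi)$. The limit
is fixed by every $\mathsf P_j$. Since any two flags are connected by updates,
the limit is the constant $\E\varphi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flag}]
Fix an integer $g\ge1$ and an event $B$ determined by finitely many of
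$y_g,y_{g+1},\dots$. Let $V(0)$ be the flag at time $0$. By stationarity, the
Markov property and approximation of events, it suffices to show that
\begin{equation}\label{eq:goal}
 \E\,|\P(B\mid V(0))-\P(B)|\le\alpha_0g^{-\theta}.
\end{equation}

We first identify the updates that can be performed before any observation is
made. Condition on the clocks after time $0$, which are independent of $V(0)$.
Set $\sigma_0=g$, and let $\sigma_k$ be the first ring of clock $k$ after
$\sigma_{k-1}$. Call a ring of clock $k$ \emph{free} if it occurs in
$(0,\sigma_k)$; almost surely it then precedes $\sigma_{k-1}$. If a ring of
clock $k$ is free, then so are all earlier rings after time $0$ of clocks
$k-1$, $k$ and $k+1$. Also, free rings of clock $1$ precede time $g$.

The conditional probability of $B$, as a function $\varphi$ of $V(0)$, is a sum
over the observation sequences in $B$. Each term is a chronological product of
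operators $\mathsf P_k$ and multiplications by indicator functions of $V_1$,
applied to the constant $1$. These multiplications commute with $\mathsf P_k$
for $k\ge2$. Thus each free update commutes with every earlier operation that
is not a free update, and
\[
 \varphi=\mathsf P_{k_1}\mathsf P_{k_2}\cdots\mathsf P_{k_r}\psi .
\]
Here $k_1,\dots,k_r$ are the levels of the free rings in chronological order,
and $\psi\in[0,1]$ is the probability of $B$ when those updates are omitted.

A \emph{backward path from $k$} starts at level $k$ just before time $\sigma_k$
and runs back to time $0$, stepping to an adjacent level at each ring of its
current level. It meets only free rings. Let $N_k$ be the least number of steps
of such a path. Start from $e_k(\psi)\le1$ and apply Lemma~\ref{lem:local} to
$\mathsf P_{k_r},\dots,\mathsf P_{k_1}$ in turn. By induction,
$\sum_ke_k(\varphi)$ is at most the sum of $\kappa^{\#\text{steps}}$ over all
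backward paths. Each step offers at most two choices, so the paths from $k$
satisfy $\sum2^{-\#\text{steps}}\le1$. Averaging over the clocks, we obtain
\begin{equation}\label{eq:paths}
 \E\,|\P(B\mid V(0))-\P(B)|\le18\sum_k\E\,(2\kappa)^{N_k}.
\end{equation}

It remains to show that $N_k$ is large. Let $k$ lie in band $u$, choose the
integer $v$ with $2^{v-1}\le g<2^v$, and put
\[
 \bar u=\max\{u,v\},\qquad s=2^{\bar u-2},\qquad\nu=A\bar u/64 .
\]
If $\bar u=v$, then $\sigma_k\ge g\ge s$. Otherwise $\bar u=u\ge2$. In that
case $\sigma_k$ exceeds the time needed to cross band $u-1$, which is a sum of
$A(u-1)$ i.i.d.\ exponential variables with total mean $2^{u-1}=2s$. Chernoff's
bound gives $\P(\sigma_k<s)\le(\sqrt e/2)^{A(u-1)}\le e^{-\nu}$.

Suppose now that $\sigma_k\ge s$ and $N_k<\nu$. Between times $s$ and $0$, some
backward path follows an itinerary of at most $\nu$ successively adjacent
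levels, all at distance less than $\nu$ from $k$. There are at most
$2\nu\cdot2^\nu\le4^\nu$ such itineraries. Their levels lie in bands at most
$\bar u+1$, and so have rates at least $\lambda=A\bar u\,2^{-\bar u-1}$. For a
fixed itinerary, the holding times going backward from $s$ are independent
exponential variables with these rates. By Markov's inequality with exponent
$\lambda/2$, their sum exceeds $s$ with probability at most
$2^\nu e^{-\lambda s/2}=2^\nu e^{-4\nu}$. Therefore
\[
 \P(N_k<\nu)\le e^{-\nu}+8^\nu e^{-4\nu}\le2e^{-\nu},
 \qquad\text{and so}\qquad
 \E\,(2\kappa)^{N_k}\le3\,(2\kappa)^\nu .
\]

Let $\omega=(2\kappa)^{A/128}$. Since $\bar u\ge(u+v)/2$, the right side
of~\eqref{eq:paths} is at most
\[
 54\,\omega^v\sum_{u\ge1}Au\,\omega^u=\frac{54A\omega}{(1-\omega)^2}\,\omega^v .
\]
Choose $A$ so large that $\omega\le2^{-\theta}$ and
$54A\omega/(1-\omega)^2\le\alpha_0$. As $2^v>g$, this proves~\eqref{eq:goal}.
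\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ACN} B.~Ab\'el\`es, E.~Clerico, and G.~Neu. Generalization bounds for
mixing processes via delayed online-to-PAC conversions. In \emph{Algorithmic
Learning Theory}, 2025.

\bibitem{AD} A.~Agarwal and J.~C. Duchi. The generalization ability of online
algorithms for dependent data. \emph{IEEE Trans. Inform. Theory},
59(1):573--587, 2013.

\bibitem{AKB} A.~Ashikhmin, G.~Kramer, and S.~ten Brink. Extrinsic information
transfer functions: model and erasure channel properties. \emph{IEEE Trans.
Inform. Theory}, 50(11):2657--2673, 2004.

\bibitem{Berbee} H.~C.~P. Berbee. \emph{Random Walks with Stationary Increments
and Renewal Theory}. Mathematisch Centrum, Amsterdam, 1979.

\bibitem{Bradley83} R.~C. Bradley. Approximation theorems for strongly mixing
random variables. \emph{Michigan Math. J.}, 30:69--81, 1983.

\bibitem{Bradley05} R.~C. Bradley. Basic properties of strong mixing
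conditions. A survey and some open questions. \emph{Probab. Surveys},
2:107--144, 2005.

\bibitem{CCG} N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile. On the
generalization ability of on-line learning algorithms. \emph{IEEE Trans.
Inform. Theory}, 50(9):2050--2057, 2004.

\bibitem{CL} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and
Games}. Cambridge University Press, 2006.

\bibitem{Dehling} H.~Dehling. A note on a theorem of Berkes and Philipp.
\emph{Z. Wahrsch. Verw. Gebiete}, 62:39--42, 1983.

\bibitem{DP} H.~Dehling and W.~Philipp. Almost sure invariance principles for
weakly dependent vector-valued random variables. \emph{Ann. Probab.},
10:689--701, 1982.

\bibitem{DR} P.~Diaconis and A.~Ram. Analysis of systematic scan Metropolis
algorithms using Iwahori--Hecke algebra techniques. \emph{Michigan Math. J.},
48:157--190, 2000.

\bibitem{DL} R.~Dorfman and K.~Y. Levy. Adapting to mixing time in stochastic
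optimization with Markovian data. arXiv:2202.04428, 2022.

\bibitem{DAJJ} J.~C. Duchi, A.~Agarwal, M.~Johansson, and M.~I. Jordan. Ergodic
mirror descent. \emph{SIAM J. Optim.}, 22(4):1549--1578, 2012.

\bibitem{DJ} J.~Dymara and T.~Januszkiewicz. Cohomology of buildings and their
automorphism groups. \emph{Invent. Math.}, 150:579--627, 2002.

\bibitem{Garland} H.~Garland. $p$-adic curvature and the cohomology of discrete
subgroups of $p$-adic groups. \emph{Ann. of Math.}, 97:375--423, 1973.

\bibitem{LT} A.~Lovas and M.~Tukora. Robust nonparametric methods for
$\alpha$-mixing sequences via median-of-means. arXiv:2610.15974, 2026.

\bibitem{MM} D.~S. Modha and E.~Masry. Minimum complexity regression estimation
with weakly dependent observations. \emph{IEEE Trans. Inform. Theory},
42(6):2133--2145, 1996.

\bibitem{Montanari} A.~Montanari. Estimating random variables from random
sparse observations. \emph{European Trans. Telecommunications},
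19(4):385--403, 2008.

\bibitem{Rosenblatt} M.~Rosenblatt. A central limit theorem and a strong mixing
condition. \emph{Proc. Nat. Acad. Sci. USA}, 42:43--47, 1956.

\bibitem{SS} F.~A. Scholze and A.~Steland. On the weak convergence of the
function-indexed sequential empirical process and its smoothed analogue under
nonstationarity. arXiv:2412.01635, 2024.

\bibitem{SC} I.~Steinwart and A.~Christmann. Fast learning from non-i.i.d.\
observations. In \emph{Advances in Neural Information Processing Systems 22},
2009.

\bibitem{SHS} I.~Steinwart, D.~Hush, and C.~Scovel. Learning from dependent
observations. \emph{J. Multivariate Anal.}, 100(1):175--194, 2009.

\bibitem{Yu} B.~Yu. Rates of convergence for empirical processes of stationary
mixing sequences. \emph{Ann. Probab.}, 22(1):94--116, 1994.

\end{thebibliography}
\end{document}
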